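\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\let\hat\widehat
\let\tilde\widetilde
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cW}{\mathcal W}
\newcommand{\vs}{V_{\rm s}}
\newcommand{\vp}{V_{\rm p}}
\newcommand{\vh}{V_{\rm h}}
\newcommand{\dpi}{\pi^\dagger}
\newcommand{\step}[1]{\medskip\noindent\textit{#1}}

\title{Policy learning without overlap:\\
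Tightness of the union bound for every policy class,\\ and an estimator that avoids it}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the complexity factor in pessimistic policy learning from adaptively collected data. Jin, Ren, Yang and Wang bound the error of the augmented inverse propensity weighted (AIPW) estimator, uniformly over a policy class, by $\beta$ times a proxy for its standard deviation. Their $\beta$ comes from a union bound. Estimates for similar policies are strongly correlated, so one expects chaining to reduce $\beta$ for structured classes, as it does with i.i.d.\ data.

We show that with adaptive data no class benefits. Given any $M$ separated policies, an $\epsilon$-greedy behavior policy makes one of them look $\sqrt{\log M/T}$ better than it is, while its standard deviation stays of order $T^{-1/2}$. For the studentized estimator even the Bonferroni value $\sqrt{2\log M}$ is attained, to first order. No retuning of the pessimistic penalty removes this loss. We then construct a different estimator whose factor depends only on the \emph{local} entropy of the class and a $\log\log T$ term, under every adaptive behavior policy and with no overlap assumption. For $d$ treatment thresholds, AIPW needs $\beta^2\asymp d\log(T/d)$, whereas the optimal value is $\beta^2\asymp d+\log\log T$.
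\end{abstract}

\section{Introduction}

Offline policy learning uses a dataset $\{(X_t,A_t,Y_t)\}_{t=1}^T$ of contexts, actions and rewards to choose, from a class $\Pi$, a decision rule whose value $Q(\pi)$ is close to that of the best rule $\pi^*\in\Pi$. The actions are drawn with known propensities, in one of two ways.
\begin{enumerate}[(a)]
\item \textbf{Batched data}: one behavior policy is used throughout, and the observations are i.i.d.
\item \textbf{Adaptively collected data}: the behavior policy of each round may depend on the earlier rounds.
\end{enumerate}

\citet{jin} showed that neither setting requires a lower bound on all propensities. Their generalized empirical Bernstein's inequality states that the AIPW estimator $\hat Q$ obeys, with high probability,
\begin{equation}\label{eq:ineq}
|\hat Q(\pi)-Q(\pi)|\le \beta\, V(\pi)\quad\text{for all }\pi\in\Pi,
\end{equation}
where $V(\pi)$ is an observable proxy for the standard deviation of $\hat Q(\pi)$. Their Pessimistic Policy Learning (PPL) algorithm maximizes $\hat Q-\beta V$, and its output therefore satisfies
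\begin{equation}\label{eq:oracle}
Q(\pi^*)-Q(\hat\pi)\le 2\beta\, V(\pi^*).
\end{equation}
For $K$ actions, they take $\beta^2\asymp \textrm{N-dim}(\Pi)\log(TK^2)$, where N-dim is the Natarajan dimension. Adaptive data incur a further factor $\log(TV(\pi))$.

\subsection{The cost of uniformity}

The quantity $\textrm{N-dim}(\Pi)\log(TK^2)$ bounds the logarithm of the number of action sequences that $\Pi$ produces on the observed contexts. It is the right price if the corresponding estimates are independent. They are far from independent: for treatment thresholds and batched data, the estimation error behaves like a Brownian motion in the threshold. We ask, for each class $\Pi$, how small $\beta$ can be in~\eqref{eq:ineq}, and how small it can be in~\eqref{eq:oracle} when any learner is allowed.

With adaptive data the two questions have different answers, shown in Table~\ref{tab}. The first is governed by the global entropy of $\Pi$, which is what the union bound pays for. The second is governed by the local entropy.

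\begin{table}[ht]\centering
\begin{tabular}{llll}
\toprule
Estimator and data & Order of $\beta^2$ & $d$ thresholds & Reference\\
\midrule
AIPW, adaptive (upper bound) & $\textrm{N-dim}(\Pi)\log(TK^2)\log(TV)$ & $d\log^2T$ & \citet{jin}\\
AIPW, batched & local entropy $+\log\log T$ & $d+\log\log T$ & Proposition~\ref{prop:aipw}\\
\textbf{AIPW, adaptive} & global entropy & $d\log(T/d)$ & Theorem~\ref{thm:lower}\\
\textbf{New estimator, adaptive} & local entropy $+\log\log T$ & $d+\log\log T$ & Theorem~\ref{thm:upper}\\
\bottomrule
\end{tabular}
\caption{The last three rows are tight for every infinite class, up to constants and the number of points at which the entropy is evaluated (Corollary~\ref{cor:summary}).}
\label{tab}
\end{table}

\subsection{Preview of contributions}

\begin{enumerate}[(i)]
\item We prove that the union bound behind~\eqref{eq:ineq} is tight for every policy class (Theorem~\ref{thm:lower}). The construction works for any context distribution that separates the policies and for any regression adjustment.
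\item We turn this into a lower bound on the actual suboptimality of PPL, with any nondecreasing function of $V$ as the penalty (Corollary~\ref{cor:ppl}).
\item For the studentized estimator we obtain the leading constant. However correlated the $M$ policies are, their largest $t$-statistic can reach $(1-o(1))\sqrt{2\log M}$, the size of the maximum of $M$ independent standard normal variables (Theorem~\ref{thm:sharp}).
\item We construct an estimator that satisfies~\eqref{eq:ineq} on adaptive data with the local entropy in place of the global entropy (Theorem~\ref{thm:upper}). It uses the same logged information as PPL, and its factor is already necessary for batched data.
\end{enumerate}

\section{Background}

Throughout, $T\ge16$, $K\ge2$ and $\delta\in(0,1/2]$. The letters $c,C$ and the symbols $O(\cdot),\lesssim$ denote universal constants, and all suprema are assumed measurable.

\subsection{Data collecting process}

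Let $\cH_t$ be the history before round $t$. A context $X_t\sim\PP_X$ is drawn independently of $\cH_t$. Action $a\in\mathcal A$, where $|\mathcal A|=K$, is taken with probability $e_t(a):=e_t(X_t,a\mid\cH_t)$. The reward $Y_t\in[0,1]$ is drawn from a fixed law given $(X_t,A_t)$, with mean $\mu(X_t,A_t)$. The learner sees the data and the vectors $e_t(\cdot)$. For a function $f_t$ of the action, we write $f_t(\pi)=f_t(\pi(X_t))$.

\subsection{Policy learning and the performance metric}

A policy $\pi\colon\mathcal X\to\mathcal A$ has value $Q(\pi)=\EE[\mu(X,\pi(X))]$ and suboptimality $\cL(\pi)=Q(\pi^*)-Q(\pi)$. Let $\hat\mu_t$ be a $[0,1]$-valued regression estimate computed from $\cH_t$; for batched data it is a fixed function. The AIPW estimator is
\[
\hat Q(\pi)=\frac1T\sum_{t=1}^T\hat\Gamma_t(\pi),\qquad
\hat\Gamma_t(a)=\hat\mu_t(X_t,a)+\frac{\ind\{A_t=a\}}{e_t(a)}\big(Y_t-\hat\mu_t(X_t,a)\big).
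\]
Following \citet{jin}, set $V=\max\{\vs,\vp,\vh\}$, where
\[
\vs(\pi)=\frac1T\Big(\sum_t\frac{\ind\{A_t=\pi(X_t)\}}{e_t(\pi)^2}\Big)^{1/2},\quad
\vp(\pi)=\frac1T\Big(\sum_t\frac1{e_t(\pi)}\Big)^{1/2},\quad
\vh(\pi)=\frac1T\Big(\sum_t\frac1{e_t(\pi)^3}\Big)^{1/4}.
\]
Note that $V\ge\vp\ge T^{-1/2}$. A policy with a zero propensity has $V=\infty$ and is never selected by PPL. Since $Q\in[0,1]$, we require~\eqref{eq:ineq} only of policies with $V(\pi)\le1$.

\subsection{Policy class complexity}

For points $x_1,\dots,x_n$ and weights $w_i(a)\ge0$, define the pseudometric
\[
d_w(\pi,\pi')=\sum_{i=1}^n\ind\{\pi(x_i)\ne\pi'(x_i)\}\big\{w_i(\pi(x_i))+w_i(\pi'(x_i))\big\}.
\]

\begin{definition}
The \emph{global entropy} $G_n$ of $\Pi$ is the logarithm of the largest number of action sequences that $\Pi$ produces on $n$ points. The \emph{local entropy} $D_n$ is the logarithm of the largest $M$ for which there are $n$ points, weights $w$ and $\pi_0,\dots,\pi_M\in\Pi$ with $d_w(\pi_0,\pi_j)\le1$ and $d_w(\pi_j,\pi_k)>1/2$ for all distinct $j,k\ge1$.
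\end{definition}

We have $D_n\le G_n\le\textrm{N-dim}(\Pi)\log(nK^2)$, the second inequality being Natarajan's lemma. A maximal packing is a cover, so each $d_w$-ball is covered by $e^{D_n}$ balls of half the radius. Consequently,
\begin{equation}\label{eq:cells}
\text{a subset of $\Pi$ of $d_w$-diameter at most $r$ splits into at most $e^{(j+1)D_n}$ cells of diameter at most $2^{-j}r$.}
\end{equation}
We call $\pi_1,\dots,\pi_M$ \emph{$\epsilon$-separated} if $\PP_X(\pi_j(X)\ne\pi_k(X))\ge\epsilon$ for all $j\ne k$.

\begin{example}[$d$ thresholds]\label{ex}
Let $\mathcal X=[d]\times[0,1]$. Let $\Pi$ consist of the rules $(j,z)\mapsto\ind\{z\ge\theta_j\}$ and a status quo policy that always takes a third action. Under any $d_w$ the threshold rules embed isometrically in $\ell_1^d$, so a volume argument gives $D_n\le d\log10$. Constant-weight codes give $D_n\gtrsim d$ for $n\ge d$.

Now let $\PP_X$ be uniform and restrict each $\theta_j$ to a grid of $m$ values. A greedy code of distance $d/2$ gives $(m/4)^{d/2}$ policies that are $1/(2m)$-separated. When $T/d$ is large, the choice $m=\lfloor(T/d)^{1/3}\rfloor$ meets the conditions of Theorem~\ref{thm:lower} with $\log M\asymp d\log(T/d)\asymp G_T$.
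\end{example}

\subsection{Related work}

\noindent\textit{Policy learning from adaptive data.}
\citet{zhan} and \citet{bibaut} apply chaining to adaptive data, but scale their bounds by a lower bound on \emph{all} propensities. \citet{girard} prove a variance-localized maximal inequality for bounded increments in terms of sequential bracketing entropy, and apply it to stochastic policies with sup-norm entropy conditions. Theorem~\ref{thm:lower} limits what such arguments can give once the scale is the policy's own $V(\pi)$.

\medskip\noindent\textit{Pessimism and its optimality.}
\citet{gabbianelli}, \citet{wang} and \citet{sakhi} obtain pessimistic estimates from regularized weights or additive penalties, and pay $\log|\Pi|$ or a PAC-Bayes term for uniformity. The lower bounds of \citet{jin} concern the overlap of $\pi^*$ and the Natarajan dimension, and leave the logarithms open. \citet{xiao} and \citet{li} study the optimality of pessimism in finite-armed and linear bandits.

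\medskip\noindent\textit{Adaptive adversaries.}
An adversary who chooses the \emph{contexts} can inflate an empirical process by repeated bisection \citep{rakhlin,alon,haghtalab}. This is the closest precedent for our lower bound. It rests on the Littlestone dimension, which can equal one for an arbitrarily large class. Our contexts are i.i.d., and our bound depends only on the number of separated policies. Our behavior policies are variants of weighted majority \citep{lw} and EXP4 \citep{auer}. The way their weights collapse onto one policy resembles stochastic localization \citep{eldan}.

\medskip\noindent\textit{Local entropy and chaining.}
Local entropy is a classical measure of minimax difficulty for i.i.d.\ data \citep{yb,zh}. For two actions, $\sup_nD_n$ is finite exactly when the star number of \citet{hy} is finite. Propositions~\ref{prop:aipw} and~\ref{prop:fano} follow standard arguments from this literature, including offset symmetrization \citep{liang}, and serve only as benchmarks. Chaining has been built into estimators and algorithms before \citep{gg,bm}. The new difficulty here is that the metric is chosen adaptively and the points of a net may lose their overlap.

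\section{The limit of the generalized empirical Bernstein's inequality}

We first record what standard tools give. The proof is in Appendix~\ref{app:aipw}.

\begin{prop}\label{prop:aipw}
With probability at least $1-\delta$, inequality~\eqref{eq:ineq} holds with $\beta^2=C\{B+\log(\log T/\delta)\}$, where $B=D_T$ for batched data and $B=G_T$ for adaptively collected data.
\end{prop}

\subsection{What makes chaining fail?}

As an illustration, take one threshold and divide the experiment into $L$ phases, with $L$ a small multiple of $\log T$. In phase $j$ the experimenter holds an interval of mass $2^{-j}$ and treats inside it with probability $2^{-j}$. The small mass and the small propensity cancel, so every phase adds variance of order $1/(LT)$ to the thresholds in that interval. She then keeps the half of the interval that the noise favored. For the surviving threshold the variances add up to order $1/T$. The errors all point the same way, and add up to order $\sqrt{L/T}$.

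A general class has no interval to bisect, and every context may split it very unevenly. We therefore replace the interval by exponential weights on the policies. The behavior policy mostly follows the weighted plurality, so only dissenting policies receive large noise. This keeps the total weight from collapsing while it concentrates on one policy.

\subsection{A lower bound for every policy class}

\begin{theorem}\label{thm:lower}
There are universal constants $c_0,C_0,C_1>0$ such that the following holds. Let $\pi_1,\dots,\pi_M$ be $\epsilon$-separated under $\PP_X$, with $\epsilon\le1/K$ and $T\epsilon^2\ge C_0\log M$. Let all rewards be $\mathrm{Bern}(1/2)$. For any regression estimates $\hat\mu_t$, there is an adaptive behavior policy with all propensities at least $c_0\epsilon$ under which, with probability at least $1-5M^{-1/8}$, some $\dpi\in\{\pi_1,\dots,\pi_M\}$ satisfies
\[
\hat Q(\dpi)-Q(\dpi)\ge\sqrt{\frac{\log M}{T}}\qquad\text{and}\qquad V(\dpi)\le\frac{C_1}{\sqrt T}.
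\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. No policy has $V$ below $T^{-1/2}$, so $V$ gives no warning that $\dpi$ is overestimated.

\begin{remark}[Regularized weights]
Take $\hat\mu_t\equiv0$. Clipping, implicit exploration \citep{gabbianelli}, the pseudo-loss penalty \citep{wang} and logarithmic smoothing \citep{sakhi} with parameter $\gamma$ each lower $\hat Q(\pi)$ by at most $\gamma TV(\pi)^2$. Suppose that, with high probability, one of these estimates is at most $Q(\pi)+b$ for all $\pi$. Theorem~\ref{thm:lower} then forces $C_1^2\gamma+b\ge\sqrt{\log M/T}$, which is the order that a union bound gives.
\end{remark}

\subsection{Suboptimality lower bound for PPL}

PPL could conceivably perform well with a penalty too small for~\eqref{eq:ineq} to hold. The next result, proved in Appendix~\ref{app:ppl}, rules this out.

\begin{corollary}\label{cor:ppl}
Under the conditions of Theorem~\ref{thm:lower} on $\epsilon$ and $T$, let $M$ exceed a universal constant. Suppose $\Pi$ contains $\pi_1,\dots,\pi_M$ and a further policy $\pi_\circ\equiv a_\circ$, whose action no other policy uses. For every nondecreasing function $\phi$ there is an instance on which, with probability at least $0.9$, we have $V(\pi^*)\le C/\sqrt T$ and every maximizer $\hat\pi$ of $\hat Q-\phi(V)$ has
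\[
\cL(\hat\pi)\ge\frac18\sqrt{\frac{\log M}{T}}.
\]
\end{corollary}

\subsection{The leading constant}

Let $\hat\sigma(\pi)^2=T^{-1}\sum_t(\hat\Gamma_t(\pi)-\hat Q(\pi))^2$. For $M$ bounded functions and i.i.d.\ data, the empirical Bernstein's inequality of \citet{mp} has leading term $\hat\sigma\sqrt{2\log M/T}$ and a remainder of order $\log M/T$. The next theorem shows that adaptive data can attain this leading term for every class, while the remainder is negligible. Its proof is in Appendix~\ref{app:sharp}.

\begin{theorem}\label{thm:sharp}
For each $\kappa\in(0,1)$ there is a constant $C_\kappa$ such that the following holds. Let $\pi_1,\dots,\pi_M$ be $\epsilon$-separated, with $M\ge C_\kappa$ and $T\ge C_\kappa K^2(\epsilon^{-1}\log M)^3$. Let $Y_t\equiv1$ and $\hat\mu_t\equiv0$. There is an adaptive behavior policy under which, with probability at least $1-\kappa$, some $\dpi\in\{\pi_1,\dots,\pi_M\}$ satisfies
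\[
\hat Q(\dpi)-Q(\dpi)\ge(1-\kappa)\max\bigg\{\hat\sigma(\dpi)\sqrt{\frac{2\log M}{T}},\ \frac{\log M}{\kappa T}\bigg\}.
\]
\end{theorem}

\section{Learning from adaptive behavior policies at the batched rate}

\subsection{Construction of the estimator}\label{sec:est}

In the threshold example, the experimenter moves from coarse to fine scales as time passes. Our estimator moves the other way. Early data estimate value differences within small cells of policies. Later data estimate the offsets between cells, so that they need a union bound only over the cells.

An offset cannot be estimated with one fixed representative per cell, because the behavior policy may later stop covering that representative. We therefore let the representative change from round to round, using exponential weights \citep{fs} to follow the members of the cell that are still covered. The earlier estimates account for the changes in value this causes.

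Fix $D\ge D_T+\log(\log T/\delta)$. If $T<CD$ for a large constant $C$, set $\tilde Q\equiv0$. Otherwise proceed as follows.

\step{Net and folds.}
Let $\Lambda=1+\lceil\frac12\log_2(T/D)\rceil$ and $J=\lceil\log_4\Lambda\rceil$. By~\eqref{eq:cells}, the first $\lceil T/2\rceil$ contexts determine a set $\cN\subseteq\Pi$ with $\log|\cN|\le\Lambda D$, such that each $\pi\in\Pi$ disagrees with some $\bar\pi\in\cN$ on at most a fraction $\sqrt{D/T}$ of these contexts. From the remaining rounds, take consecutive folds $I_J,I_{J-1},\dots,I_0$ in this chronological order, with $|I_k|=\lfloor2^{-k-2}T\rfloor\ge2^{-k-3}T$.

\step{Costs.}
The next step is run once for each \emph{level} $\alpha\in\{1,\frac12,\frac14,\dots\}$ with $\alpha\ge\sqrt{D/T}$. Put
\begin{gather*}
\gamma=\frac{D}{T\alpha},\qquad \ell_t(a)=\min\Big\{1,\frac{\gamma}{e_t(a)}\Big\},\\
d_t(\pi,\pi')=\ind\{\pi(X_t)\ne\pi'(X_t)\}\{\ell_t(\pi)+\ell_t(\pi')\},\qquad \rho_k=\sum_{t\in I_k}d_t.
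\end{gather*}
For $t\in I_k$, define
\[
\gamma_k=16^k\gamma,\qquad \tilde\Gamma_t(a)=\frac{\ind\{A_t=a\}Y_t}{\max\{e_t(a),\gamma_k\}},\qquad c_t=\min\{1,16^kd_t\}.
\]
We add a null policy $\varnothing$, which takes a fictitious action and has $Q=\ell_t=\tilde\Gamma_t=0$.

\step{Recursion.}
Start from $\cS_{J+1}=\cN\cup\{\varnothing\}$, its partition $\cP_{J+1}$ into singletons, and $\Delta_{J+1}(\pi,\pi)=0$. For $k=J,\dots,0$:
\begin{enumerate}
\item For each ordered pair of cells $(B,B')$ of $\cP_{k+1}$ and each $t\in I_k$, let $q_t$ be the distribution on $B\times B'$ proportional to $\exp(-\sum_{s\in I_k,\,s<t}c_s)$.
\item For $(\pi,\pi')\in B\times B'$, estimate $Q(\pi)-Q(\pi')$ by
\begin{equation}\label{eq:rec}
\Delta_k(\pi,\pi')=\frac1{|I_k|}\sum_{t\in I_k}\EE_{(\nu,\nu')\sim q_t}\Big[\Delta_{k+1}(\pi,\nu)+\tilde\Gamma_t(\nu)-\tilde\Gamma_t(\nu')+\Delta_{k+1}(\nu',\pi')\Big].
\end{equation}
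\item Let $\cS_k=\{\pi\in\cS_{k+1}:\rho_k(\pi,\varnothing)\le T\alpha\}$. Let $\cP_k$ consist of $\{\varnothing\}$ and a smallest partition of $\cS_k\setminus\{\varnothing\}$ into cells of $\rho_k$-diameter at most $256^{-k}T\alpha$.
\end{enumerate}
Finally, set $\tilde Q(\pi)=\Delta_0(\bar\pi,\varnothing)$, computed at the smallest level for which $\bar\pi\in\cS_0$. The level $\alpha=1$ always qualifies.

\subsection{Suboptimality upper bound}

\begin{theorem}\label{thm:upper}
For any policy class, any $D\ge D_T+\log(\log T/\delta)$ and any adaptive behavior policy, with probability at least $1-\delta$,
\[
|\tilde Q(\pi)-Q(\pi)|\le C\sqrt D\,\vp(\pi)\quad\text{for all }\pi\in\Pi.
\]
On this event, a maximizer $\hat\pi$ of $\tilde Q-C\sqrt D\,\vp$ satisfies
$\cL(\hat\pi)\le\inf_{\pi\in\Pi}\{\cL(\pi)+2C\sqrt D\,\vp(\pi)\}$.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. In Example~\ref{ex} with $d\ge\log\log T$, this learner improves on the worst case of every tuning of PPL by a factor of order $\sqrt{\log(T/d)}$.

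\subsection{Minimax optimality}

Fano's inequality shows that the factor in Theorem~\ref{thm:upper} is needed even for batched data. We give the argument in Appendix~\ref{app:fano} for completeness.

\begin{prop}\label{prop:fano}
Suppose some learner satisfies $\cL(\hat\pi)\le\beta V(\pi^*)$ with probability at least $3/4$ on every batched instance.
\begin{enumerate}[(a)]
\item If $D_n\ge\log16$ and $T\ge2Kn^2D_n$, then $\beta^2\gtrsim D_n$.
\item If $\Pi$ is infinite and $T\ge CK$, then $\beta^2\gtrsim\log\log(T/K)$.
\end{enumerate}
\end{prop}

Let $\beta_{\rm AIPW}$ be the infimum of the $\beta$ for which~\eqref{eq:ineq} holds with probability at least $3/4$ on every adaptive instance. Define $\beta_{\rm opt}$ in the same way from~\eqref{eq:oracle}, allowing any learner.

\begin{corollary}\label{cor:summary}
Let $\Pi$ be any infinite class, let $T$ be large in terms of $K$, and put $n=\lfloor T^{1/4}\rfloor$. Then
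\[
G_n\lesssim\beta_{\rm AIPW}^2\lesssim G_T,\qquad
D_n+\log\log T\lesssim\beta_{\rm opt}^2\lesssim D_T+\log\log T.
\]
\end{corollary}

\begin{proof}
We have $\log(n+1)\le G_n\le n\log K$, where the first inequality follows from~\eqref{eq:chain} below. Apply Theorem~\ref{thm:lower} with $\epsilon=1/n$ and $\PP_X$ uniform on $n$ points that attain $G_n$. The other three bounds are Proposition~\ref{prop:aipw}, Proposition~\ref{prop:fano} and Theorem~\ref{thm:upper}.
\end{proof}

If $\Pi$ has finite Natarajan dimension, then $G_n=O_\Pi(\log n)$, so $G_{n^4}\le5G_n$ for infinitely many $n$, and likewise for $D_n$. Each pair of bounds then matches up to a universal constant for infinitely many $T$. For all large $T$, such a class has $\beta^2_{\rm AIPW}\asymp_\Pi\log T$, while $\beta_{\rm opt}^2\asymp_\Pi\log\log T$ whenever its local entropy is bounded.

\section*{Discussion}

With adaptive data and no uniform overlap, the union bound in the analysis of PPL cannot be improved for any policy class. The loss comes from the AIPW estimator, since pessimism applied to $\tilde Q$ recovers the batched rate. Two questions remain.

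\paragraph{Efficient algorithms.}
The estimator $\tilde Q$ enumerates a net of $\Pi$. We do not know whether a few calls to a policy optimization oracle can attain the same guarantee.

\paragraph{The exact scale.}
Corollary~\ref{cor:summary} evaluates the entropies at $T^{1/4}$ points from below and at $T$ points from above. This only changes constants in Example~\ref{ex} when $T\ge d^8$, but it leaves a gap for classes whose entropy grows polynomially.

\begin{thebibliography}{99}\small
\bibitem[Alon et~al.(2021)]{alon} Alon, N., Ben-Eliezer, O., Dagan, Y., Moran, S., Naor, M., and Yogev, E. (2021). Adversarial laws of large numbers and optimal regret in online classification. \emph{STOC}.
\bibitem[Auer et~al.(2002)]{auer} Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. (2002). The nonstochastic multiarmed bandit problem. \emph{SIAM J. Comput.}, 32.
\bibitem[Bartl and Mendelson(2025)]{bm} Bartl, D. and Mendelson, S. (2025). Uniform mean estimation via generic chaining. Preprint.
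\bibitem[Bibaut et~al.(2021)]{bibaut} Bibaut, A., Chambaz, A., Dimakopoulou, M., Kallus, N., and van der Laan, M. (2021). Risk minimization from adaptively collected data: Guarantees for supervised and policy learning. arXiv:2106.01723.
\bibitem[Boucheron et~al.(2013)]{blm} Boucheron, S., Lugosi, G., and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.
\bibitem[Eldan(2013)]{eldan} Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.}, 23.
\bibitem[Freund and Schapire(1997)]{fs} Freund, Y. and Schapire, R. (1997). A decision-theoretic generalization of on-line learning and an application to boosting. \emph{J. Comput. Syst. Sci.}, 55.
\bibitem[Gabbianelli et~al.(2023)]{gabbianelli} Gabbianelli, G., Neu, G., and Papini, M. (2023). Importance-weighted offline learning done right. arXiv:2309.15771.
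\bibitem[Gaillard and Gerchinovitz(2015)]{gg} Gaillard, P. and Gerchinovitz, S. (2015). A chaining algorithm for online nonparametric regression. \emph{COLT}.
\bibitem[Girard et~al.(2025)]{girard} Girard, S., Bibaut, A., Vie, J.-J., Gretton, A., Kallus, N., and Zenati, H. (2025). Fast best-in-class regret for contextual bandits. arXiv:2510.15483.
\bibitem[Haghtalab et~al.(2021)]{haghtalab} Haghtalab, N., Roughgarden, T., and Shetty, A. (2021). Smoothed analysis with adaptive adversaries. \emph{FOCS}.
\bibitem[Hanneke and Yang(2015)]{hy} Hanneke, S. and Yang, L. (2015). Minimax analysis of active learning. \emph{JMLR}, 16.
\bibitem[Jin et~al.(2022)]{jin} Jin, Y., Ren, Z., Yang, Z., and Wang, Z. (2022). Policy learning ``without'' overlap: Pessimism and generalized empirical Bernstein's inequality. arXiv:2212.09900.
\bibitem[Li et~al.(2022)]{li} Li, G., Ma, C., and Srebro, N. (2022). Pessimism for offline linear contextual bandits using $\ell_p$ confidence sets. arXiv:2205.10671.
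\bibitem[Liang et~al.(2015)]{liang} Liang, T., Rakhlin, A., and Sridharan, K. (2015). Learning with square loss: Localization through offset Rademacher complexity. \emph{COLT}.
\bibitem[Littlestone and Warmuth(1994)]{lw} Littlestone, N. and Warmuth, M. (1994). The weighted majority algorithm. \emph{Inform. Comput.}, 108.
\bibitem[Maurer and Pontil(2009)]{mp} Maurer, A. and Pontil, M. (2009). Empirical Bernstein bounds and sample variance penalization. arXiv:0907.3740.
\bibitem[Rakhlin et~al.(2015)]{rakhlin} Rakhlin, A., Sridharan, K., and Tewari, A. (2015). Sequential complexities and uniform martingale laws of large numbers. \emph{Probab. Theory Related Fields}, 161.
\bibitem[Sakhi et~al.(2024)]{sakhi} Sakhi, O., Aouali, I., Alquier, P., and Chopin, N. (2024). Logarithmic smoothing for pessimistic off-policy evaluation, selection and learning. \emph{NeurIPS}.
\bibitem[Wang et~al.(2023)]{wang} Wang, L., Krishnamurthy, A., and Slivkins, A. (2023). Oracle-efficient pessimism: Offline policy optimization in contextual bandits. arXiv:2306.07923.
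\bibitem[Xiao et~al.(2021)]{xiao} Xiao, C., Wu, Y., Lattimore, T., Dai, B., Mei, J., Li, L., Szepesv\'ari, C., and Schuurmans, D. (2021). On the optimality of batch policy optimization algorithms. arXiv:2104.02293.
\bibitem[Yang and Barron(1999)]{yb} Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. \emph{Ann. Statist.}, 27.
\bibitem[Zhan et~al.(2021)]{zhan} Zhan, R., Ren, Z., Athey, S., and Zhou, Z. (2021). Policy learning with adaptively collected data. arXiv:2105.02344.
\bibitem[Zhivotovskiy and Hanneke(2016)]{zh} Zhivotovskiy, N. and Hanneke, S. (2016). Localization of VC classes: Beyond local Rademacher complexities. arXiv:1606.00922.
\end{thebibliography}

\appendix

\section{Proof of the lower bounds}

In this appendix $L=\log M$, and $\pi$ ranges over $\pi_1,\dots,\pi_M$. Both behavior policies maintain weights $W_t(\pi)>0$, with $W_0\equiv1$ and total $\cW_t=\sum_\pi W_t(\pi)$. Define
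\[
p_t(x,a)=\sum_{\pi:\,\pi(x)=a}\frac{W_{t-1}(\pi)}{\cW_{t-1}},\qquad
g_t(x)\in\mathop{\rm argmax}_a p_t(x,a),\qquad m_t=1-p_t(X_t,g_t(X_t)).
\]
Every $a\ne g_t(x)$ has $p_t(x,a)\le1/2$. Round $t$ is \emph{active} if no policy holds more than half of $\cW_{t-1}$. Weights change only in active rounds. Thus, once a policy $\dpi$ holds a majority, all later rounds are inactive and have $g_t=\dpi$.

By separation, at most one policy disagrees with $g_t$ with probability less than $\epsilon/2$. Hence
\begin{equation}\label{eq:active}
\EE[m_t\mid\cH_t]=\sum_\pi\frac{W_{t-1}(\pi)}{\cW_{t-1}}\,\PP_X\big(\pi(X)\ne g_t(X)\big)\ge\frac\epsilon4\quad\text{in every active round.}
\end{equation}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We may assume $M\ge5^8$. Let $\eta=c_0\epsilon$, $\lambda=\frac1{36}\sqrt{L/T}$ and $\zeta=\lambda/\eta$. By choosing first $c_0$ small and then $C_0$ large, we make $\eta$ and $\zeta$ smaller than any given universal constant.

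The behavior policy takes each action $a\ne g_t(X_t)$ with probability $\eta$, and takes $g_t(X_t)$ otherwise. We only use that the latter probability is at least $1/4$. Let $\xi_t(a)=\hat\Gamma_t(a)-1/2$. Given $(\cH_t,X_t)$, it has mean zero and $|\xi_t(a)|\le1/e_t(a)$. Write $b_a=1/2-\hat\mu_t(X_t,a)$. For distinct $a,a'\ne g_t(X_t)$, the conditional variance and covariance are
\begin{equation}\label{eq:mom}
\sigma_t^2(a)=\frac{1/4+b_a^2}{\eta}-b_a^2\ge\frac1{4\eta},\qquad
\mathrm{Cov}\big(\xi_t(a),\xi_t(a')\big)=-b_ab_{a'}\le\frac14.
\end{equation}
Let $S_t(\pi)$ and $U_t(\pi)$ be the sums of $\xi_s(\pi)$ and of $\sigma_s^2(\pi)$ over the active rounds $s\le t$ with $\pi(X_s)\ne g_s(X_s)$. The weights are
\[
W_t(\pi)=\exp\big\{\lambda S_t(\pi)-\lambda^2U_t(\pi)/8\big\}.
\]

\step{Step I: The total weight does not collapse.}
Fix an active round and condition on $(\cH_t,X_t)$. Abbreviate $p_a=p_t(X_t,a)$, $\xi_a=\xi_t(a)$ and $\sigma_a=\sigma_t(a)$, and let sums run over $a\ne g_t(X_t)$. Then $\cW_t/\cW_{t-1}=1+u$, where
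\[
u=\sum p_au_a,\qquad u_a=\exp(\lambda\xi_a-\lambda^2\sigma_a^2/8)-1.
\]
Set $v_t=\lambda^2\sum p_a\sigma_a^2$, and $v_t=0$ in inactive rounds. Since $|\lambda\xi_a|\le\zeta$ and $\lambda\sigma_a\le\zeta$, Taylor expansion gives
\[
|u_a|=O(\zeta),\qquad \EE u_a=\big(\tfrac38+O(\zeta)\big)\lambda^2\sigma_a^2,\qquad \EE(u_a-\lambda\xi_a)^2=O(\zeta^2)\lambda^2\sigma_a^2.
\]
By $p_a\le1/2$ and~\eqref{eq:mom},
\[
\EE\Big(\lambda\sum p_a\xi_a\Big)^2\le\frac{v_t}2+\frac{\lambda^2}4\sum p_a\le\Big(\frac12+\eta\Big)v_t.
\]
Jensen's inequality gives $\EE\{\sum p_a(u_a-\lambda\xi_a)\}^2=O(\zeta^2)v_t$. Thus $\EE u=(\frac38+O(\zeta))v_t$ and $\EE u^2\le(\frac12+O(\eta+\zeta))v_t$. Using $(1+u)^{-1/4}=1-u/4+(\frac5{32}+O(\zeta))u^2$, we obtain
\[
\EE(1+u)^{-1/4}\le1-\Big(\frac3{32}-\frac5{64}-O(\eta+\zeta)\Big)v_t\le e^{-v_t/100}.
\]
So $(\cW_t/M)^{-1/4}\exp(\sum_{s\le t}v_s/100)$ is a supermartingale that starts at one. By Markov's inequality, with probability at least $1-M^{-1/8}$,
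\begin{equation}\label{eq:total}
\log\cW_T\ge\frac L2+\frac1{25}\sum_{t=1}^Tv_t.
\end{equation}

\step{Step II: One policy acquires a majority.}
Apply Lemma~\ref{lem:mart}(a) to the increments of $\lambda S_t(\pi)/16$ with $s=2L$. With probability at least $1-1/M$, every $\pi$ has $\lambda S_T(\pi)\le\lambda^2U_T(\pi)/16+32L$, that is,
\begin{equation}\label{eq:each}
\log W_T(\pi)\le32L-\lambda^2U_T(\pi)/16.
\end{equation}
Then $\log\cW_T\le33L$, and~\eqref{eq:total} gives $\sum_tv_t\le825L$. In active rounds $v_t\ge\lambda^2m_t/(4\eta)$ by~\eqref{eq:mom}, so the sum of $m_t$ over active rounds is $O(\eta T)$. Let $\tau$ be the number of active rounds. By~\eqref{eq:active} and Lemma~\ref{lem:mart}(b), outside a further event of probability $1/M$,
\[
\tau\epsilon/4\le O(\eta T)+2L\le O(c_0+1/C_0)\,T\epsilon.
\]
Hence $\tau<T$, and a majority policy $\dpi$ exists.

\step{Step III: The error and variance of the majority policy.}
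By~\eqref{eq:total}, $\log W_T(\dpi)\ge L/2-\log2\ge L/4$. The definition of $W_T$ and~\eqref{eq:each} then give
\[
S_T(\dpi)\ge\frac L{4\lambda}=9\sqrt{LT},\qquad U_T(\dpi)\le\frac{512L}{\lambda^2}=O(T).
\]
The rounds not counted in $S_T(\dpi)$ are exactly those with $\dpi(X_t)=g_t(X_t)$. For each $\pi$, the martingale differences $\xi_t(\pi)\ind\{\pi(X_t)=g_t(X_t)\}$ are bounded by $4$. By Azuma's inequality, with probability at least $1-1/M$ they sum to at least $-8\sqrt{LT}$ for every $\pi$. This proves $\hat Q(\dpi)-Q(\dpi)\ge\sqrt{L/T}$.

Let $N(\pi)$ count the rounds with $\pi(X_t)\ne g_t(X_t)$, and let $N'(\pi)$ count those among them with $A_t=\pi(X_t)$. By~\eqref{eq:mom}, $N(\dpi)\le4\eta U_T(\dpi)=O(\eta T)$. By Lemma~\ref{lem:mart}(a), with probability at least $1-1/M$ we have $N'(\pi)\le2\eta N(\pi)+2L$ for all $\pi$. Since $1\le L=(36\zeta\eta)^2T\le\eta^2T$, this gives $N'(\dpi)=O(\eta^2T)$. Therefore, at $\dpi$,
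\[
T^2\vp^2\le4T+\frac N\eta=O(T),\quad T^2\vs^2\le16T+\frac{N'}{\eta^2}=O(T),\quad T^4\vh^4\le64T+\frac N{\eta^3}=O(T^2).
\]
The total failure probability is at most $M^{-1/8}+4/M\le5M^{-1/8}$. \qed

\subsection{Proof of Corollary~\ref{cor:ppl}}\label{app:ppl}

Let $h=\sqrt{L/T}$ and assume $C_1\ge2$. Give $a_\circ$ the reward law $\mathrm{Bern}(1/2+h/8)$ and all other actions $\mathrm{Bern}(1/2)$. Then $\pi^*=\pi_\circ$, and every other policy has suboptimality $h/8$. It suffices to show that some policy has a larger objective than $\pi_\circ$.

A policy with constant propensity $e$ has $(eT)^{-1/2}\le V\le1/(e\sqrt T)$. By Chebyshev's inequality, it has $|\hat Q-Q|\le10/(e\sqrt T)$ with probability at least $0.99$. Put $\psi=\phi(C_1/\sqrt T)-\phi(2/\sqrt T)$.

If $\psi\le h/2$, use the behavior policy of Appendix~\ref{app:lower} with the propensity of $a_\circ$ raised to $1/4$. That proof is unchanged, because $p_t(x,a_\circ)=0$ and $g_t$ keeps propensity at least $1/4$. As $V(\pi_\circ)\ge2/\sqrt T$, the objective of $\dpi$ exceeds that of $\pi_\circ$ by at least $h-h/8-\psi-40/\sqrt T$.

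If $\psi>h/2$, take $a_\circ$ with probability $C_1^{-2}$ and $\pi_1(X_t)$ otherwise. Then $V(\pi_\circ)\ge C_1/\sqrt T$ and $V(\pi_1)\le2/\sqrt T$. The objective of $\pi_1$ exceeds that of $\pi_\circ$ by at least $\psi-h/8-O(T^{-1/2})$.

For large $M$, the relevant comparison holds with probability at least $0.9$ and its margin is positive. In both cases $V(\pi_\circ)=O(T^{-1/2})$. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

Let $\theta=\kappa^2\epsilon/(256L)$ and $\lambda=\kappa\theta/K$. In an active round, write $p_a=p_t(X_t,a)$ and use
\[
e_t(a)=(1-\theta)p_a+\frac\theta K,\qquad \xi_t(a)=\frac{\ind\{A_t=a\}}{e_t(a)}-1,\qquad W_t(\pi)=W_{t-1}(\pi)\{1+\lambda\xi_t(\pi)\}.
\]
Note that $|\lambda\xi_t|\le\kappa$. In inactive rounds, follow $\dpi$ with probability one, so that $\xi_t(\dpi)=0$. Let $\tau$ be the number of active rounds.

\step{Step I: A change of measure.}
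Each $W_t(\pi)$ is a positive martingale, so $d\tilde\PP=(\cW_T/M)\,d\PP$ defines a probability measure. Under $\tilde\PP$, the distributions $q_t=W_t/\cW_t$ form a martingale. In an active round,
\[
\frac{\cW_t}{\cW_{t-1}}=\frac{\tilde e_t(A_t)}{e_t(A_t)},\qquad\text{where }\tilde e_t(a)=(1-\lambda)e_t(a)+\lambda p_a\le p_a+\frac\theta K.
\]
Thus $\tilde\PP$ draws contexts as before, and draws actions from $\tilde e_t$.

\step{Step II: Entropy decreases.}
Since $q_t$ is a martingale, the expected decrease of its Shannon entropy equals the expectation of $\mathrm{KL}(q_t\|q_{t-1})$. If $A_t=a$, then $q_t$ mixes $q_{t-1}$ with $q_{t-1}(\cdot\mid\pi(X_t)=a)$, and the latter has weight $\lambda p_a/\tilde e_t(a)$. The total variation distance between $q_t$ and $q_{t-1}$ is therefore $\lambda p_a(1-p_a)/\tilde e_t(a)$. By Pinsker's inequality and $p^2/e\ge2p-e$,
\[
\tilde\EE\big[\mathrm{KL}(q_t\|q_{t-1})\mid\cH_t,X_t\big]\ge\frac{\lambda^2}2\sum_{a\ne g_t(X_t)}\frac{p_a^2}{\tilde e_t(a)}\ge\frac{\lambda^2}2(m_t-\theta).
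\]
By~\eqref{eq:active} and $\theta\le\epsilon/8$, each active round lowers the entropy by at least $\lambda^2\epsilon/16$ in conditional expectation. The entropy starts at $L$ and is nonnegative, so $\tilde\EE\tau\le16L/(\lambda^2\epsilon)$.

\step{Step III: Returning to $\PP$.}
The $\chi^2$-divergence of $\tilde e_t$ from $e_t$ is $\lambda^2(\sum_ap_a^2/e_t(a)-1)\le2\theta\lambda^2$. Hence $\mathrm{KL}(\tilde\PP\|\PP)\le2\theta\lambda^2\tilde\EE\tau\le\kappa^2/8$, and the two measures are within $\kappa/4$ in total variation. The condition on $T$ gives $\tilde\PP(\tau=T)\le\kappa/4$. The definition of $\tilde\PP$ gives $\tilde\PP(\cW_T<\kappa M/4)\le\kappa/4$. So with $\PP$-probability at least $1-\kappa$, a majority policy exists and $W_T(\dpi)\ge\kappa M/8\ge M^{1-\kappa}$.

Let $S=\sum_t\xi_t(\dpi)=T\{\hat Q(\dpi)-Q(\dpi)\}$ and $U=\sum_t\xi_t(\dpi)^2\ge T\hat\sigma(\dpi)^2$. For $|z|\le\kappa$ we have $\log(1+z)\le z-(1-\kappa)z^2/2$. It follows that
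\[
S\ge(1-\kappa)\Big(\frac L\lambda+\frac{\lambda U}2\Big)\ge(1-\kappa)\max\Big\{\sqrt{2LU},\ \frac L\kappa\Big\},
\]
which is the claim. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

If $T<CD$ the claim is trivial, because $\vp\ge T^{-1/2}$. Otherwise we use the notation of Section~\ref{sec:est}.

\step{Step I: One pair of cells.}
Fix a level and a fold $I_k$, and condition on the data before $I_k$. These data determine $\cP_{k+1}$. Fix two of its cells $B,B'$. The distribution $q_t$ is determined by $\cH_t$. Averaging over $(\nu,\nu')\sim q_t$, set
\[
Z_t=\EE_{q_t}[\tilde\Gamma_t(\nu)-\tilde\Gamma_t(\nu')],\quad
\theta_t=\EE_{q_t}[Q(\nu)-Q(\nu')],\quad
\bar c_t=\EE_{q_t}c_t(\nu,\nu'),\quad m_t=\EE[\bar c_t\mid\cH_t].
\]
Condition on $(\cH_t,X_t)$ and take a pair with $\nu(X_t)\ne\nu'(X_t)$; the other pairs contribute nothing. For each genuine action $a$ among these two,
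\[
\min\{1,\gamma_k/e_t(a)\}=\min\{1,16^k\ell_t(a)\}\le c_t(\nu,\nu').
\]
The bias of $\tilde\Gamma_t(a)$ for $\mu(X_t,a)$ lies in $[-1,0]$. It vanishes unless $e_t(a)<\gamma_k$, in which case $c_t(\nu,\nu')=1$. The second moment of $\tilde\Gamma_t(a)$ is at most $1/\max\{e_t(a),\gamma_k\}\le c_t(\nu,\nu')/\gamma_k$. Averaging over $q_t$ and $X_t$ gives
\[
|\EE[Z_t\mid\cH_t]-\theta_t|\le m_t,\qquad \EE[Z_t^2\mid\cH_t]\le2m_t/\gamma_k,\qquad|\gamma_kZ_t|\le1.
\]
Apply Lemma~\ref{lem:mart}(a) to $\pm\gamma_kZ_t$ and Lemma~\ref{lem:mart}(b) to $\bar c_t$. With probability at least $1-3e^{-s}$, and with sums over $I_k$,
\[
\Big|\sum(Z_t-\theta_t)\Big|\le3\sum m_t+\frac s{\gamma_k}\le6\sum\bar c_t+6s+\frac s{\gamma_k}.
\]

The normalizing constant of $q_t$ starts at $|B||B'|\le e^{2\Lambda D}$. In round $t$ it is multiplied by $\EE_{q_t}e^{-c_t}\le e^{-\bar c_t/2}$. Its final value is at least $\exp(-\sum c_t(\pi,\pi'))$ for every $(\pi,\pi')\in B\times B'$. Hence $\sum\bar c_t\le2\cdot16^k\rho_k(\pi,\pi')+4\Lambda D$, and simultaneously for all these pairs,
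\begin{equation}\label{eq:pair}
\Big|\sum(Z_t-\theta_t)\Big|\le12\cdot16^k\rho_k(\pi,\pi')+24\Lambda D+6s+\frac sD16^{-k}T\alpha.
\end{equation}

The set $\cS_k\setminus\{\varnothing\}$ has $\rho_k$-diameter at most $2T\alpha$, so~\eqref{eq:cells} gives $|\cP_k|\le1+e^{(8k+2)D}$ for $k\le J$. Also $|\cP_{J+1}|\le1+e^{\Lambda D}$. There are at most $2\log T$ levels, and $e^{-D}\le\delta/\log T$. Take $s=s_k$, where $s_k=C(k+1)D$ for $k<J$ and $s_J=C\Lambda D$. Then, with probability at least $1-\delta/2$, inequality~\eqref{eq:pair} holds for all levels, folds and pairs of cells.

\step{Step II: Propagation of errors.}
Fix a level. For $k\le J$, let $E_k$ be the largest value of $|\Delta_k(\pi,\pi')-Q(\pi)+Q(\pi')|$ over $\pi,\pi'\in\cS_k$ with $\rho_k(\pi,\pi')\le256^{-k}T\alpha$. Let $E_{J+1}=0$. In~\eqref{eq:rec}, the pairs $(\pi,\nu)$ and $(\nu',\pi')$ each lie within one cell of $\cP_{k+1}$, so each contributes an error of at most $E_{k+1}$. By~\eqref{eq:pair} and $s_k\le C\Lambda D$,
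\[
E_k\le2E_{k+1}+2^{k+3}\Big\{\Big(12+\frac{s_k}D\Big)16^{-k}\alpha+\frac{C\Lambda D}T\Big\}.
\]
We unroll this recursion and use $\Lambda\le4^J\le4\Lambda$ to get
\[
E_0\le8\alpha\sum_{k=0}^J4^{-k}\Big(12+\frac{s_k}D\Big)+\frac{C\Lambda^2D}T\lesssim\alpha.
\]
The last step uses $\Lambda^2\lesssim\sqrt{T/D}$ and $\alpha\ge\sqrt{D/T}$. Every $\nu\in\cS_0$ has $\rho_0(\nu,\varnothing)\le T\alpha$, and so $|\Delta_0(\nu,\varnothing)-Q(\nu)|\lesssim\alpha$.

\step{Step III: From the net to the class.}
Apply Lemma~\ref{lem:context} to each half of the contexts. With probability at least $1-\delta/2$, every $\pi\in\Pi$ has $\PP_X(\pi(X)\ne\bar\pi(X))\lesssim\sqrt{D/T}$, and $\pi$ and $\bar\pi$ disagree in $O(\sqrt{DT})$ rounds of the second half. Since $\ell_t\le1$, for each $k$,
\[
\rho_k(\bar\pi,\varnothing)\le\sum_{t=1}^T\frac\gamma{e_t(\pi)}+C\sqrt{DT}=\frac{DT\vp(\pi)^2}\alpha+C\sqrt{DT}.
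\]
This is at most $T\alpha$ once $\alpha\ge C'\sqrt D\,\vp(\pi)$, for a large constant $C'$. The level used for $\tilde Q(\pi)$ is therefore at most $2C'\sqrt D\,\vp(\pi)$. Step II and the bound $|Q(\pi)-Q(\bar\pi)|\lesssim\sqrt{D/T}$ now give the first claim.

For the second claim, write $R=C\sqrt D\,\vp$. As in \citet{jin}, every $\pi\in\Pi$ satisfies
$Q(\hat\pi)\ge\tilde Q(\hat\pi)-R(\hat\pi)\ge\tilde Q(\pi)-R(\pi)\ge Q(\pi)-2R(\pi)$. \qed

\section{Proof of supporting results}

\subsection{Proof of Proposition~\ref{prop:aipw}}\label{app:aipw}

Condition on all contexts, and let $\EE_t$ condition in addition on $\cH_t$. Put $Z_t(a)=\hat\Gamma_t(a)-\hat\mu_t(X_t,a)$, with $Z_t(a)=0$ if $e_t(a)=0$. Define
\[
S(\pi)=\sum_t\{Z_t(\pi)-\EE_tZ_t(\pi)\},\qquad U(\pi)=\sum_t\{Z_t(\pi)^2+\EE_tZ_t(\pi)^2\}\le2T^2V(\pi)^2.
\]
We claim that for a large constant $C'$ and every real $\lambda$,
\begin{equation}\label{eq:offset}
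\EE\exp\sup_\pi\{\lambda S(\pi)-2C'\lambda^2U(\pi)\}\le e^{C(B+1)}.
\end{equation}

\step{Adaptive data.}
If $Z'$ is an independent copy of $Z$, then Jensen's inequality and symmetry give
\[
\EE e^{\lambda(Z-\EE Z)-\lambda^2(Z^2+\EE Z^2)}\le\EE e^{\lambda(Z-Z')-\lambda^2(Z-Z')^2/2}\le1.
\]
Apply this round by round, and sum over the at most $e^{G_T}$ action sequences.

\step{Batched data.}
Let $\omega$ be a vector of Rademacher signs and $z(\pi)=(2\lambda Z_t(\pi))_{t\le T}$. By symmetrization and Cauchy--Schwarz, the left side of~\eqref{eq:offset} is at most $\EE\exp\sup_\pi\{\langle\omega,z(\pi)\rangle-C'\|z(\pi)\|^2\}$. Fix the data and let $F_r=\sup\{\langle\omega,z(\pi)\rangle:\|z(\pi)\|^2\le r\}$.

With $w_t(a)=4\lambda^2Z_t(a)^2$, the policies in this supremum have $d_w$-diameter at most $2r$, and $\|z(\pi)-z(\pi')\|^2\le2d_w(\pi,\pi')$. Dudley's inequality and~\eqref{eq:cells} give $\EE_\omega F_r\lesssim\sqrt{rD_T}$. Since $F_r$ is convex and $\sqrt r$-Lipschitz in $\omega$, we have $\EE_\omega e^{F_r}\le\exp(\EE_\omega F_r+Cr)\le e^{C(D_T+r)}$ \citep[Chapter~6]{blm}. Summing $e^{-C'(r-1)}\EE_\omega e^{F_r}$ over $r=1,2,\dots$ proves~\eqref{eq:offset}.

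\step{Conclusion.}
Let $L=B+\log(\log T/\delta)$. Apply Markov's inequality to~\eqref{eq:offset} for $\lambda=\pm2^j\sqrt L/T$ and integers $0\le j\le\frac12\log_2T$. For a policy with $2^{-j-1}<V(\pi)\le2^{-j}$, this yields $|S(\pi)|\lesssim\sqrt L\,TV(\pi)$. Such a policy has $S(\pi)/T=\hat Q(\pi)-T^{-1}\sum_t\mu(X_t,\pi(X_t))$, and Lemma~\ref{lem:context} completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:fano}}\label{app:fano}

We use three facts.
\begin{itemize}
\item Bernoulli laws with means $p,q\in[1/4,3/4]$ have divergence at most $\frac{16}3(p-q)^2$.
\item If $M\ge16$ laws are each within divergence $\frac14\log M$ of a reference law, then by Fano's inequality no test identifies each of them with probability above $1/2$.
\item If $\EE[1/e_t(\pi)]\le T\sigma^2$ and $1/e_t(\pi)\le T\sigma$, then $\PP(V(\pi)>5\sigma)\le\frac2{25}+\frac1{625}<0.1$, by Markov's inequality for $\vs^2$, $\vp^2$ and $\vh^4$.
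\end{itemize}
In both parts, $\PP_X$ is uniform on the points $x_i$, rewards are Bernoulli, and $\pi_0(x_i)$ receives all unassigned propensity, which is at least $1/2$.

\step{Part (a).}
Take points, weights and policies that attain $D_n$. After merging repeated points we may assume they are distinct. Set $u_i(\pi_0(x_i))=0$. For other actions, set
\[
u_i(a)=\min\{1,w_i(a)+w_i(\pi_0(x_i))\}+\frac1n,\qquad e(x_i,a)=\frac1{2Kn\,u_i(a)}.
\]
The truncation does not affect actions used by some $\pi_j$. Hence $\sum_iu_i(\pi_j(x_i))\le2$ and $d_u(\pi_j,\pi_k)>1/2$ for distinct $j,k\ge1$.

Let $h=\frac n{10}\sqrt{KD_n/T}\le\frac18$. In instance $j$, the mean reward at $(x_i,a)$ is $\frac12+hu_i(a)$ if $a=\pi_j(x_i)$, and $\frac12-hu_i(a)$ otherwise. Then $\cL(\pi)=(h/n)\,d_u(\pi,\pi_j)$, so any policy with $\cL\le h/(4n)$ identifies $j$. The divergence from instance $0$ is at most $64Th^2/(3Kn^2)\le D_n/4$. The third fact applies to $\pi_j$ with $\sigma=\sqrt{5K/T}$. Since $3/4-0.1>1/2$, we must have $5\beta\sigma>h/(4n)$, which gives $\beta^2\gtrsim D_n$.

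\step{Part (b).}
Start from $\Pi_0=\Pi$. Choose $x_j$ at which $\Pi_{j-1}$ is not constant, an action taken there by an infinite subclass $\Pi_j\subset\Pi_{j-1}$, and $\pi_j\in\Pi_{j-1}$ that takes a different action. After $m$ steps, choose $\pi_0\in\Pi_m$. Then
\begin{equation}\label{eq:chain}
\pi_j(x_j)\ne\pi_0(x_j),\qquad\pi_j(x_i)=\pi_0(x_i)\quad\text{for }i<j.
\end{equation}
Take $m=\lfloor\frac18\log_2(T/K)\rfloor$, $b=\sqrt{\log m}/14$ and $\sigma_i=2\cdot4^{m-i}\sqrt{K/T}$. In the reference instance, $\pi_0(x_i)$ has mean $\frac12$. Every other action at $x_i$ has mean $\frac12-mb\sigma_i\ge\frac14$ and propensity $16^{i-m}/(2Km)$. Instance $j$ raises the mean of $\pi_j(x_j)$ at $x_j$ to $\frac12+mb\sigma_j$. Its divergence from the reference is at most $\frac{128}3b^2\le\frac14\log m$.

In instance $j$ we have $Q(\pi_j)-Q(\pi_0)\ge\frac23b\sigma_j$, and any policy better than $\pi_0$ first disagrees with $\pi_0$ at $x_j$. Thus any policy with $\cL<\frac23b\sigma_j$ identifies $j$, and the third fact applies to $\pi^*$ with $\sigma=\sigma_j$. We conclude that $5\beta\ge\frac23b$. \qed

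\section{Auxiliary lemmas}

\begin{lemma}\label{lem:mart}
Let $Z_1,\dots,Z_n$ be adapted, let $\EE_t$ be the expectation given the past, and let $s>0$. Each of the following holds with probability at least $1-e^{-s}$.
\begin{enumerate}[(a)]
\item If $|Z_t|\le1$, then $\sum_t(Z_t-\EE_tZ_t)\le\sum_t\EE_tZ_t^2+s$.
\item If $0\le Z_t\le1$, then $\sum_t\EE_tZ_t\le2\sum_tZ_t+2s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Markov's inequality to the exponential supermartingales given by $e^z\le1+z+z^2$ on $[-1,1]$ and by $e^{-z}\le1-z/2$ on $[0,1]$.
\end{proof}

\begin{lemma}\label{lem:context}
Take $n\le T$ i.i.d.\ contexts. With probability at least $1-\delta$, simultaneously for all $\pi,\pi'\in\Pi$, the empirical means of $\mu(X,\pi(X))$ and $\ind\{\pi(X)\ne\pi'(X)\}$ are within $C\sqrt{\{D_T+\log(2/\delta)\}/n}$ of their expectations.
\end{lemma}

\begin{proof}
By~\eqref{eq:cells} with $w\equiv1/(2n)$, both function classes have empirical $L_2$-covering numbers at most $e^{2(j+1)D_T}$ at radius $2^{(1-j)/2}$. Apply symmetrization, Dudley's inequality and the bounded differences inequality \citep{blm}.
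\end{proof}

\end{document}
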